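# A Two-Sided Sampling Framework for Distributed Regularized Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The training data of a linear model are commonly spread over $m$ machines, which exchange vectors of the model dimension $d$. For smooth losses with condition number $K$, the Acc-DADM method of Zheng et al. (2017) guarantees at best $\tilde O(\sqrt K)$ communication rounds. The sample reuse technique of Jin et al. (2025) leads to $\tilde O(1+(K/m)^{1/3})$ rounds. We show that a large dimension makes the problem easier still. For smooth convex losses of a scalar prediction, a coordinate-separable regularizer and an arbitrary balanced partition of the data, $\tilde O(1+(K^2/(md))^{1/5})$ rounds suffice. In particular, polylogarithmically many rounds suffice once $md\ge K^2$. At a quasi-polylogarithmic overhead, the local computation also has a linear speedup in $m$. The method samples both examples and features, and needs no second derivatives. We complement it with a lower bound for unrestricted protocols which, in high dimension, is polynomial in the same ratio $K^2/(md)$, with exponent $1/8$.

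## 1. Introduction

A data-parallel learning algorithm pays for local computation and for rounds of communication. Zheng et al. (2017) studied both costs for regularized loss minimization with $n$ examples on $m$ machines. Let $K$ be the condition number and $b\le n/m$ the local mini-batch size. With the best acceleration parameter, their main result (Theorem 11) gives

$$\tilde O\Big(\frac{n}{mb}+\sqrt{\frac{nK}{mb}}\Big)\ \text{rounds},\qquad \tilde O\Big(\frac nm+\sqrt{\frac{nKb}{m}}\Big)\ \text{vector computations per machine}. \tag{1}$$

The first bound is never below $\sqrt K$. The second gives a square-root speedup in $m$ when $K$ is large.

Each round carries $md$ numbers, yet $d$ does not appear in (1). We use this bandwidth to send a small submatrix of the data to the coordinator. About $s$ examples, restricted to about $s$ features, are enough to solve the full problem in $\tilde O(\sqrt{K/s})$ rounds. Sending them takes $\tilde O(1+s^2/(md))$ rounds. Balancing the two costs gives the exponent $1/5$.

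The contributions are as follows.

**One step for sampling and acceleration.** We analyze an implicit step whose subproblem has the same form as the original problem. It removes examples when applied to the primal, and features when applied to the dual. The analysis covers losses that are not twice differentiable and non-smooth regularizers such as $L_2$-$L_1$.

**Fewer rounds.** We prove the bound $\tilde O(1+(K^2/(md))^{1/5})$. It beats the cube-root bound whenever $d^3\gg m^2K$ and $K\gg m$. It extends to vector-valued predictions, group regularizers and Lipschitz losses.

**Linear speedup at the same time.** Nesting the step $O(\log\log n)$ times reduces the leading term of the local computation to $(n+\sqrt{nK})/m$, up to a quasi-polylogarithmic factor.

**A lower bound.** In high dimension, no protocol with words of bounded length avoids a polynomial dependence on $K^2/(md)$.

Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 to 6 develop the formulation and the method. Section 7 states the guarantees, Section 8 contains all proofs, and Section 9 concludes.

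## 2. Related Work

DisDCA (Yang, 2013), CoCoA (Jaggi et al., 2014) and CoCoA$^+$ (Ma et al., 2017) have round bounds linear in $K$, which Acc-DADM improves to (1). Mini-batch Katyusha (Allen-Zhu, 2017) needs $\tilde O(\sqrt K)$ rounds and $\tilde O((n+\sqrt{nK})/m+\sqrt K)$ vector computations per machine. Matching lower bounds are known for general component functions (Arjevani and Shamir, 2015; Woodworth and Srebro, 2016). Those components are not losses of a scalar linear prediction.

DANE (Shamir et al., 2014), DiSCO (Zhang and Lin, 2015), DASVRG (Lee et al., 2017) and SPAG (Hendrikx et al., 2020) save rounds when a machine already holds a representative sample. Under random allocation they can need fewer rounds than our method. We allow any balanced partition and count all movement of data. The protocols of Vempala et al. (2020) and Ghadiri et al. (2024) have costs polynomial in $d$ and suit the opposite, low-dimensional regime.

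The closest result is that of Jin et al. (2025). They minimize a smooth finite sum with $\tilde O(\sqrt{K/s})$ full gradients and only $\tilde O(s)$ distinct sampled components. Uploading those examples takes $\tilde O(1+s/m)$ rounds, so $\tilde O(1+(K/m)^{1/3})$ rounds follow directly. We regard this consequence as the bound to beat. We also use their idea of perturbing accurate subproblem solutions so that samples can be reused, and implement it by the random rounding of Saks and Zhou (1999).

Sketching first the primal and then the dual was proposed for least squares by Wang, Lee, Mahdavi, Kolar and Srebro (2017). Dereziński et al. (2025) developed multi-level sketching for linear systems. These analyses compare fixed matrices spectrally. In our problem the curvature of both the losses and the regularizer can jump, so we use a leave-one-out argument, in the spirit of Bousquet and Elisseeff (2002) and of the mini-batch proximal method of Wang, Wang and Srebro (2017).

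The outer iteration is an accelerated proximal point scheme (Güler, 1992; Frostig et al., 2015; Lin et al., 2015). Cancelling the sampling error against a Bregman term follows Allen-Zhu (2017). The lower bound adapts pointer chasing (Nisan and Wigderson, 1993) to random rotations, which also appear in the oracle lower bounds of Wu et al. (2026).

## 3. Preliminaries

All functions are closed, proper and convex, and $f^*$ is the conjugate of $f$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The notation $\tilde O$ hides polylogarithmic factors.

A function is **$c$-smooth** if its gradient is $c$-Lipschitz. Such a function satisfies

$$\frac1{2c}\|\nabla f(b)-\nabla f(a)\|^2\le f(b)-f(a)-\nabla f(a)^\top(b-a)\le\frac c2\|b-a\|^2. \tag{2}$$

A function is **1-strongly convex** if $f-\frac12\|\cdot\|^2$ is convex. Its subgradients then satisfy

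$$(v-v')^\top(a-a')\ge\|a-a'\|^2\qquad\text{for }v\in\partial f(a),\ v'\in\partial f(a'). \tag{3}$$

In particular, the distance from $a$ to the minimizer is at most $\|v\|$. Conjugation exchanges 1-smooth and 1-strongly convex functions.

## 4. Distributed Primal and Dual Formulations

We study the problem of Zheng et al. (2017),

$$\min_{w\in\mathbb R^d}\Big[P(w):=\sum_{i=1}^n\phi_i(X_i^\top w)+\lambda n\,g(w)+h(w)\Big]. \tag{4}$$

Here $X_i\in\mathbb R^{d\times q}$ satisfies $\|X_i\|^2\le R$, each $\phi_i$ is $(1/\gamma)$-smooth, and $g$ is 1-strongly convex. The condition number is $K=R/(\gamma\lambda)$. By enlarging $R$ we may assume $K\ge1$.

Put $\psi=g+h/(\lambda n)$. We say that $\psi$ has **block size** $r$ if $\psi(w)=\sum_G\psi_G(w_G)$ for a partition of the coordinates into groups of size at most $r$. The $L_2$ and $L_2$-$L_1$ regularizers have $r=1$. For the sparse group lasso, $r$ is the largest group size. Every regularizer has block size $d$.

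Each machine stores $n/m$ examples. In one **round**, every machine sends at most $d$ real numbers to a coordinator, which broadcasts at most $d$ real numbers. The coordinator knows $\psi$. We assume that each $\phi_i$ belongs to a known family and is specified by at most $q$ numbers, its label.

A **vector computation** is $O(qd)$ arithmetic operations. We charge $O(q)$ operations for a gradient or proximal map of $\phi_i$, and $O(|G|)$ for a proximal map of $\psi_G$ or a gradient of $\psi_G^*$.

A **standard problem** has the form

$$\min_w\ F(w)+\psi(w),\qquad F(w)=f(Aw)=\sum_iF_i(w),\qquad F_i(w)=f_i(A_iw), \tag{5}$$

where each $f_i$ is 1-smooth and $\psi=\sum_G\psi_G$ is 1-strongly convex. The matrix $A$ has row blocks $A_i$ and column blocks $A^G$. The minimizer is denoted by $w^*$. The objective $P/(\lambda n)$ is standard, with

$$A_i=\frac{X_i^\top}{\sqrt{\gamma\lambda n}},\qquad f_i(v)=\frac{\phi_i(\sqrt{\gamma\lambda n}\,v)}{\lambda n},\qquad\|A_i\|^2\le\frac Kn.$$

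The dual of (5) is

$$\min_\alpha\ \sum_G\psi_G^*\big(-(A^G)^\top\alpha\big)+\sum_if_i^*(\alpha_i). \tag{6}$$

This is again a standard problem. Its matrix is $-A^\top$, and the feature groups play the role of examples.

A **$\delta$-solver for $A$** receives a standard problem with matrix $A$, a start $w^0$, a radius $\Delta>0$ and a random seed. The law of the seed may depend on $A$ and $\delta$, but not on $f,\psi,w^0,\Delta$. For every fixed input with $\|w^0-w^*\|\le\Delta$, the output must lie within $\delta\Delta$ of $w^*$ with probability at least $1-\delta$.

**Proposition 1** *Let $\|A\|^2\le1/\delta$. Apply a $\delta^2$-solver for $-A^\top$ to (6), with start $\nabla f(Aw^0)$ and radius $\delta^{-1/2}\Delta$, and map its output $\alpha$ to $\nabla\psi^*(-A^\top\alpha)$. This is a $\delta$-solver for $A$.*

Duality also gives a computable measure of error. Define

$$u(w)=\nabla\psi^*(-\nabla F(w)),\qquad \operatorname{res}(w)=\|w-u(w)\|.$$

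**Proposition 2** *Let $a\ge\max\{1,\|A\|^2\}$. The duality gap of the pair $(u(w),\nabla f(Aw))$ is at most $\frac a2\operatorname{res}(w)^2$. Moreover,*

$$\operatorname{res}(w)\le2a\|w-w^*\|,\qquad\|w-w^*\|\le2a\operatorname{res}(w).$$

## 5. The Implicit Sampled Step

Consider a standard problem, two points $x,z$ and a number $\theta\in(0,1)$. Draw independent weights $\omega_i$, equal to $1/p_i$ with probability $p_i>0$ and to $0$ otherwise. Define

$$D_i(y)=F_i(y)-F_i(x)-\nabla F_i(x)^\top(y-x),$$

$$\hat F(y)=F(x)+\nabla F(x)^\top(y-x)+\sum_i\omega_iD_i(y).$$

The step is

$$\bar z=\arg\min_y\Big[\hat F\big((1-\theta)x+\theta y\big)+\theta\psi(y)+\frac{1-\theta}2\|y-z\|^2\Big],\qquad\bar x=(1-\theta)x+\theta\bar z. \tag{7}$$

Up to a constant, (7) is a standard problem on the examples with $\omega_i\ne0$. Its data are

$$\begin{aligned}
&A_i'=\theta\sqrt{\omega_i}\,A_i,\qquad f_i'(v)=\omega_if_i\big(v/\sqrt{\omega_i}+(1-\theta)A_ix\big),\\
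&\psi'(y)=\theta\psi(y)+\tfrac{1-\theta}2\|y-z\|^2+\theta c^\top y,\qquad c=\sum_i(1-\omega_i)\nabla F_i(x),
\end{aligned} \tag{8}$$

where primes mark the new problem. The groups are unchanged, and $A'$ does not depend on $x$, $z$, $f$ or $\psi$. We use the step in two modes.

- **Acceleration mode:** all $p_i=1$, and $\theta$ is arbitrary.
- **Sampling mode:** $\theta=1/2$, and the $p_i$ depend only on $A$ and satisfy $p_i\ge\min\{1,2\|A_i\|^2\}$.

**Proposition 3** *Let $B(x)=F(x)-F(w^*)-\nabla F(w^*)^\top(x-w^*)$ and $V(x,z)=B(x)+\frac12\|z-w^*\|^2$. In both modes,*

$$\mathbb E\,V(\bar x,\bar z)\le(1-\theta)V(x,z).$$

Algorithm 1 repeats the step with an inexact inner solver. In acceleration mode all subproblems have the matrix $\theta A$, and rounding allows them to share one seed.

---
**Algorithm 1** Reduction

**Input:** a standard problem in $N$ variables, start $w^0$, radius $\Delta$, accuracy $\delta$, and a mode.

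**Initialize:** $J=\lceil5\theta^{-1}\log(1/\delta)\rceil$, $\eta=\delta^4\Delta$, $x_0=z_0=w^0$.

**Seed:** independent weight vectors $\omega^{(t)}$ and uniform shifts $\zeta_t\in[0,1)^N$ for $t\le J$, followed by seeds for the inner solver. Sampling mode draws one inner seed for each $t$. Acceleration mode draws a single inner seed for all $t$.

**for** $t=1,\dots,J$ **do**

1. Form the subproblem (8) at $(x_{t-1},z_{t-1})$ with weights $\omega^{(t)}$.
2. Apply an inner $\delta^{12}$-solver with start $w^0$ and radius $\delta^{-3}\Delta$.
3. Let $z_t$ be a point of the grid $\eta(\zeta_t+\mathbb Z^N)$ nearest to its output.
4. Set $x_t=(1-\theta)x_{t-1}+\theta z_t$.

**return** $z_J$.

---

**Proposition 4** *If $1/\delta\ge\max\{20,\,N,\,1+\|A\|^2,\,1/\theta\}$, then Algorithm 1 is a $\delta$-solver for $A$ in both modes.*

## 6. Distributed Two-Sided Sampling

Fix a depth $k\ge1$ and set

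$$T_\star=q+\min\Big\{\Big(\frac{qK}m\Big)^{1/3},\Big(\frac{q^2rK^2}{md}\Big)^{1/5}\Big\},\qquad s=\max\Big\{1,\frac K{T_\star^2}\Big\}. \tag{9}$$

Let $M=\max\{s,\min\{n,K\}\}$ and $\rho=(M/s)^{1/(2^k-1)}$. Put $s_0=K$, $\pi_0=1$, and

$$s_j=M\rho^{1-2^j},\qquad\pi_j=\min\{1,s_j/n\}\qquad(1\le j\le k).$$

Then $K=s_0\ge s_1\ge\dots\ge s_k=s$. We define nested solvers $\mathcal S_0,\dots,\mathcal S_k$.

- **Example levels ($j<k$).** $\mathcal S_j$ is Algorithm 1 in acceleration mode with $\theta_j=\sqrt{s_{j+1}/(2s_j)}$. Its inner solver is Algorithm 1 in sampling mode with $p_i=\pi_{j+1}/\pi_j$, whose inner solver is $\mathcal S_{j+1}$.
- **Feature level.** If $qsr<d$, then $\mathcal S_k$ passes to the dual by Proposition 1. It runs Algorithm 1 there in sampling mode, with $p_G=\min\{1,2\|A^G\|_F^2+1/d\}$. The inner solver is ProxSDCA (Shalev-Shwartz and Zhang, 2014), run by the coordinator as in Lemma 11. If $qsr\ge d$, then $\mathcal S_k$ is ProxSDCA itself.

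The matrices given to ProxSDCA are called **sketches**. They are rescaled submatrices of the data, possibly transposed. They depend only on the data matrix and the seed, so they can be uploaded in advance.

---
**Algorithm 2** Distributed Two-Sided Sampling (DTSS)

**Input:** target $\epsilon$, a bound $\epsilon_0\ge P(0)-P(w^*)$, depth $k$.

**Initialize:** $w=0$, $\delta_0=1/(20ndqK^2)$.

**repeat** $\lceil\log_2(4K^3\epsilon_0/\epsilon)\rceil$ times, stopping if $\operatorname{res}(w)=0$:

1. Draw a fresh seed for $\mathcal S_0$. Skip this stage as soon as a sample violates a size bound in (13).
2. Upload the sketches and the labels of their examples.
3. Run $\mathcal S_0$ on $P/(\lambda n)$ with start $w$, radius $2K\operatorname{res}(w)$ and accuracy $\delta_0$.
4. Replace $w$ by the output if this lowers the residual.

**return** $\hat w=u(w)$.

---

## 7. Convergence Analysis

### 7.1 Guarantees for smooth losses

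**Theorem 5** *Consider (4) under the assumptions of Section 4, with any balanced partition. Let $0<\epsilon\le\epsilon_0$ and $1\le k\le\lceil\log_2\log_2(4n)\rceil$. Then Algorithm 2 satisfies*

$$\mathbb E[P(\hat w)]-P(w^*)\le\epsilon.$$

*With $\Lambda=\log(20ndqK)$ and $\Gamma=\Lambda^{O(k)}\log(2\epsilon_0/\epsilon)$, the number of rounds is at most*

$$\Gamma\,T_\star=\Gamma\left(q+\min\Big\{\Big(\frac{qK}m\Big)^{1/3},\Big(\frac{q^2rK^2}{md}\Big)^{1/5}\Big\}\right).$$

*The number of vector computations is at most*

$$\Gamma\Big(n^{2^{-k}}\,\frac{n+\sqrt{nK}}m+T_\star\Big)$$

*on each machine, and at most $\Gamma mT_\star^2$ on the coordinator.*

**Remark 6** *Let $q=r=1$. With $k=1$ the factor $\Gamma$ is polylogarithmic. With the largest $k$ we have $n^{2^{-k}}\le2$ and $\Lambda^{O(k)}=\exp(O(\log^2\Lambda))$. Omitting such factors, the bounds compare as follows.*

| Method | Rounds | Vector computations per machine |
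|---|---|---|
| Acc-DADM, $b=1$ | $n/m+\sqrt{nK/m}$ | $n/m+\sqrt{nK/m}$ |
| Acc-DADM, $b=n/m$ | $\sqrt K$ | $(n/m)\sqrt K$ |
| Mini-batch Katyusha | $\sqrt K$ | $(n+\sqrt{nK})/m+\sqrt K$ |
| Reuse of whole examples | $1+(K/m)^{1/3}$ | $(n/m)(1+(K/m)^{1/3})$ |
| DTSS | $T_\star\le1+(K^2/(md))^{1/5}$ | $(n+\sqrt{nK})/m+T_\star$ |

*For example, $d\ge K$ gives $\tilde O(1+(K/m)^{1/5})$ rounds, and $md\ge K^2$ gives $\tilde O(1)$ rounds.*

**Remark 7** *The new fifth-root term needs a regularizer with small blocks. For $r=d$ the theorem gives only the cube-root term. Unlike Acc-DADM, the method sends some data entries and labels to the coordinator, and gives the coordinator more work than summation. That work is within the per-machine bound when $m^2T_\star^2\le n+\sqrt{nK}$.*

### 7.2 Guarantees for Lipschitz losses

**Corollary 8** *Let each $\phi_i$ be $L$-Lipschitz instead of smooth. Expected normalized sub-optimality $\mathbb E[P(\hat w)-P(w^*)]/n\le\epsilon$ is achievable within the bounds of Theorem 5, with $K=\max\{1,L^2R/(\lambda\epsilon)\}$ and $\Gamma=\Lambda^{O(k)}\log(2+\epsilon_0/(n\epsilon))$. For $q=r=1$, which includes the hinge loss with $L_2$-$L_1$ regularization, the number of rounds is*

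$$\tilde O\Big(1+\Big(\frac{L^4R^2}{\lambda^2\epsilon^2md}\Big)^{1/5}\Big).$$

### 7.3 A lower bound

A lower bound for unrestricted messages has to count bits. In a **protocol with word length $\sigma\ge1$**, each machine writes $\sigma d$ bits per round on a board that everyone can read after the round. Local computation and shared randomness are unlimited. The output is a function of the board and the randomness.

**Theorem 9** *Let $m$ be even. Suppose that a $T$-round protocol with word length $\sigma$ achieves*

$$\mathbb E[P(\hat w)]-P(w^*)\le\frac{P(0)-P(w^*)}K$$

*on every balanced ridge regression problem with dimension $d$, any sample size, and condition number at most $K$. Then*

$$T+2>\frac13\min\Big\{\Big(\frac{K^2}{\sigma md}\Big)^{1/8},\Big(\frac d{\sigma m}\Big)^{1/4}\Big\}.$$

**Remark 10** *The first term attains the minimum when $d^3\ge\sigma mK^2$. In that range both theorems are polynomial in $K^2/(md)$, but their exponents do not match. Theorem 5 also assumes exact arithmetic, as does the analysis of Acc-DADM. We do not give a finite-precision analysis.*

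## 8. Proofs

We prove the four propositions first, then the upper bounds, and finally the lower bound.

### 8.1 Proof of Proposition 1

**Proof** Let $\alpha^*=\nabla f(Aw^*)$. Optimality of $w^*$ gives $w^*=\nabla\psi^*(-A^\top\alpha^*)$. Together with $Aw^*\in\partial f^*(\alpha^*)$, this shows that $\alpha^*$ minimizes (6).

The maps $w\mapsto\nabla f(Aw)$ and $\alpha\mapsto\nabla\psi^*(-A^\top\alpha)$ are $\delta^{-1/2}$-Lipschitz. Hence the dual radius is valid. With probability at least $1-\delta^2$, the final error is at most $\delta^{-1/2}\cdot\delta^2\cdot\delta^{-1/2}\Delta=\delta\Delta$. ■

### 8.2 Proof of Proposition 2

**Proof** Write $u=u(w)$ and $\alpha=\nabla f(Aw)$. The Fenchel–Young equalities for $\psi$ and $f$ show that the gap is

$$f(Au)+\psi(u)+f^*(\alpha)+\psi^*(-A^\top\alpha)=f(Au)-f(Aw)-\alpha^\top A(u-w).$$

By (2) this is at most $\frac a2\operatorname{res}(w)^2$. Strong convexity gives $\|u-w^*\|\le\sqrt a\operatorname{res}(w)$, so $\|w-w^*\|\le2a\operatorname{res}(w)$. Finally, $u(\cdot)$ is $a$-Lipschitz and fixes $w^*$, so $\operatorname{res}(w)\le(1+a)\|w-w^*\|$. ■

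### 8.3 Proof of Proposition 3

**Proof** Put $\hat B=B+\hat F-F$. This function is convex, and

$$\hat B(x)=B(x),\qquad\mathbb E\hat B(w^*)=0,\qquad B-\hat B=\sum_i(1-\omega_i)D_i.$$

The optimality conditions are

$$-\nabla\hat F(\bar x)-\tfrac{1-\theta}\theta(\bar z-z)\in\partial\psi(\bar z),\qquad-\nabla F(w^*)\in\partial\psi(w^*).$$

Applying (3) and multiplying by $\theta$ gives

$$\theta\nabla\hat B(\bar x)^\top(\bar z-w^*)+(1-\theta)(\bar z-z)^\top(\bar z-w^*)+\theta\|\bar z-w^*\|^2\le0. \tag{10}$$

Let $e_i=\nabla f_i(A_i\bar x)-\nabla f_i(A_ix)$. We use convexity, the left side of (2) for each $f_i$, and the expansion of a square:

$$\begin{aligned}
\nabla\hat B(\bar x)^\top(\bar x-w^*)&\ge\hat B(\bar x)-\hat B(w^*),\\
\nabla\hat B(\bar x)^\top(\bar x-x)&\ge\hat B(\bar x)-B(x)+\tfrac12\textstyle\sum_i\omega_i\|e_i\|^2,\\
(\bar z-z)^\top(\bar z-w^*)&\ge\tfrac12\|\bar z-w^*\|^2-\tfrac12\|z-w^*\|^2.
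\end{aligned}$$

Since $\theta(\bar z-w^*)=\theta(\bar x-w^*)+(1-\theta)(\bar x-x)$, substitution into (10) yields

$$\hat B(\bar x)+\frac{1-\theta}2\sum_i\omega_i\|e_i\|^2+\frac{1+\theta}2\|\bar z-w^*\|^2\le(1-\theta)V(x,z)+\theta\hat B(w^*).$$

In acceleration mode $\hat B=B$, and the claim follows. In sampling mode it remains to prove, for each $i$, that

$$\mathbb E[(1-\omega_i)D_i(\bar x)]\le\tfrac14\mathbb E[\omega_i\|e_i\|^2]. \tag{11}$$

This is clear if $p_i=1$, so assume $2\|A_i\|^2\le p_i<1$. Condition on the other weights. Use superscripts $0$ and $1$ for the outcomes in which $i$ is omitted and included.

The two objectives in (7) are 1-strongly convex and differ by $p_i^{-1}D_i((x+y)/2)$. The gradient of this difference at $\bar z^1$ is $A_i^\top e_i^1/(2p_i)$. Its negative is therefore a subgradient at $\bar z^1$ of the objective that omits $i$. By (3),

$$\|\bar z^0-\bar z^1\|\le\frac{\|A_i\|\,\|e_i^1\|}{2p_i},\qquad\|A_i(\bar x^0-\bar x^1)\|\le\frac{\|A_i\|^2}{4p_i}\|e_i^1\|\le\frac18\|e_i^1\|.$$

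The right side of (2) now gives

$$D_i(\bar x^0)-D_i(\bar x^1)\le(e_i^1)^\top A_i(\bar x^0-\bar x^1)+\tfrac12\|A_i(\bar x^0-\bar x^1)\|^2\le\tfrac14\|e_i^1\|^2.$$

Conditionally, the left side of (11) equals $(1-p_i)(D_i(\bar x^0)-D_i(\bar x^1))$, and the right side equals $\frac14\|e_i^1\|^2$. This proves (11). ■

### 8.4 Proof of Proposition 4

**Proof** Define the *ideal run* by replacing each inner output with the exact minimizer $\bar z_t$ before rounding. It depends on the weights and shifts, but not on the inner seeds. All iterates below belong to this run.

By (2), $\|\nabla B\|\le\|A\|\sqrt{2B}$, and consequently

$$2B(x+e)\le\big(\sqrt{2B(x)}+\|A\|\,\|e\|\big)^2.$$

So $\sqrt{2B}$ is $\|A\|$-Lipschitz. Rounding therefore changes $\sqrt{2V}$ by at most $\sqrt{1+\|A\|^2}\,\sqrt N\,\eta\le\eta/\delta$.

Let $v_t=(2\,\mathbb EV(x_t,z_t))^{1/2}$, so that $v_0\le\delta^{-1/2}\Delta$. Proposition 3 and Minkowski's inequality give $v_t\le(1-\theta/2)v_{t-1}+\eta/\delta$. Since $\theta\ge\delta$,

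$$v_t\le e^{-\theta t/2}\delta^{-1/2}\Delta+2\delta^2\Delta.$$

Thus $v_J\le3\delta^2\Delta$, and Markov's inequality gives

$$\Pr(\|z_J-w^*\|>\delta\Delta)\le9\delta^2.$$

For each $t$, consider three bad events.

1. The inner radius is invalid, that is, $\|\bar z_t-w^0\|>\delta^{-3}\Delta$. By Proposition 3, $(\mathbb E\|\bar z_t-w^0\|^2)^{1/2}\le v_{t-1}+\Delta\le\Delta/\delta$. The probability is therefore at most $\delta^4$.
2. The radius is valid, but the inner solver errs by more than $\delta^9\Delta$ on the $t$-th ideal subproblem. Given all weights and shifts, this subproblem is fixed and the inner seed has its prescribed law. The probability is at most $\delta^{12}$, whether or not the seed is shared.
3. Some coordinate of $\bar z_t$ lies within $\delta^9\Delta$ of a rounding boundary. Since $\zeta_t$ is independent of $\bar z_t$, the probability is at most $2N\delta^9\Delta/\eta\le2\delta^4$.

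If no bad event occurs, induction on $t$ shows that Algorithm 1 has exactly the iterates of the ideal run. The hypotheses imply $J\le\delta^{-2}$. The total failure probability is thus at most $9\delta^2+4J\delta^4\le13\delta^2\le\delta$. ■

### 8.5 Proof of Theorem 5

We use the following guarantee for ProxSDCA (Shalev-Shwartz and Zhang, 2014), which is Theorem 6 of Zheng et al. (2017) for one machine and mini-batch size one. Suppose that a standard problem has $a$ row blocks, each of norm at most one. From dual sub-optimality $E_0$, the expected duality gap is at most $E$ after $\lceil2a\log(2aE_0/E)\rceil$ iterations. An iteration evaluates one $\nabla f_i$ and one $\nabla\psi^*$, and multiplies once by $A_i$ and by $A_i^\top$.

**Lemma 11** *Given bounds $a_i\ge\|A_i\|^2$, let $a=\sum_i\max\{1,\lceil a_i\rceil\}$. ProxSDCA yields a $\delta$-solver for $A$ with $O(a\log(2a/\delta))$ iterations.*

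**Proof** If there are no rows, return $\nabla\psi^*(0)$. Otherwise split $F_i$ into $c_i=\max\{1,\lceil a_i\rceil\}$ equal terms, each with matrix $A_i/\sqrt{c_i}$ and 1-smooth loss $v\mapsto f_i(\sqrt{c_i}\,v)/c_i$. The new problem has $a$ row blocks of norm at most one.

By Proposition 2, the dual point associated with $w^0$ has $E_0\le2a^3\Delta^2$. Take $E=\delta^3\Delta^2/2$. Then $\mathbb E\|w-w^*\|^2\le\delta^3\Delta^2$, and Markov's inequality applies. ■

**Proof of Theorem 5.** We write $\lesssim$ for inequality up to a factor $\Lambda^{O(k)}$. A *level-$j$ matrix* is a matrix passed to $\mathcal S_j$.

**Validity of the parameters.** We claim that every row block of a level-$j$ matrix satisfies

$$\|A_i\|^2\le\frac{s_j}{n\pi_j}. \tag{12}$$

This holds for $j=0$. After the acceleration step the bound becomes $s_{j+1}/(2n\pi_j)$. The probability $\pi_{j+1}/\pi_j$ is twice this number if $s_{j+1}\le n$, and is $1$ otherwise. So it is admissible for sampling mode. By (8), the surviving blocks have squared norm at most $s_{j+1}/(8n\pi_{j+1})$, which proves (12). The feature probabilities are admissible because $\|A^G\|\le\|A^G\|_F$.

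By (12), every call to Algorithm 1 or Proposition 1 has $\|A\|^2\le\max\{n,K\}$. Every call to Algorithm 1 also has $N\le\max\{d,nq\}$ and $1/\theta\le2K$. All accuracies are at most $\delta_0$. Propositions 1 and 4 and Lemma 11 therefore show, from the inside out, that $\mathcal S_0$ is a $\delta_0$-solver.

There are at most $2k+2$ nestings, and each multiplies $\log(1/\delta)$ by at most $12$. Since $2^k=O(\Lambda)$, every accuracy satisfies $\log(1/\delta)\le\Lambda^{O(1)}$.

**Sizes of the samples.** The seed branches only in sampling mode, where $J\le\Lambda^{O(1)}$. One stage therefore involves only $\Lambda^{O(k)}$ distinct matrices. Each level-$j$ matrix contains each example independently with probability $\pi_j$. Given a level-$k$ matrix $A$, each of its feature samples has expected size at most $2\|A\|_F^2+1$.

A sum of independent indicators with mean $\mu$ exceeds $2\mu+\tau$ with probability at most $e^{-\tau}$. Take $\tau=C_0\Lambda^2$ for a large absolute constant $C_0$. By a union bound, with probability at least $19/20$ all samples satisfy

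$$\begin{aligned}
\#\{\text{examples of a level-}j\text{ matrix on one machine}\}&\le2n\pi_j/m+\tau,\\
\#\{\text{examples of a level-}k\text{ matrix}\}&\le2s+\tau,\\
\#\{\text{groups sampled from a level-}k\text{ matrix }A\}&\le4\|A\|_F^2+2+\tau.
\end{aligned} \tag{13}$$

On this event a level-$k$ matrix has $\sum_i\|A_i\|^2\lesssim s$. Indeed, the bound in (12) is $1$ if $s\le n$ and $s/n$ otherwise. Hence $\|A\|_F^2\lesssim qs$, and each feature sample has $\lesssim qs$ groups.

**Accuracy.** By Proposition 2, the radius in Algorithm 2 is valid. With probability at least $9/10$, the stage is not skipped and $\mathcal S_0$ succeeds. The new residual is then at most $4K^2\delta_0\operatorname{res}(w)\le\operatorname{res}(w)/5$. The residual never increases, so its expected square is at least halved in each stage. After $t$ stages, Proposition 2 and strong convexity give

$$\mathbb E[P(u(w))]-P(w^*)\le\lambda n\cdot\frac K2\cdot2^{-t}\cdot4K^2\|w^*\|^2\le4K^32^{-t}\epsilon_0.$$

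This is at most $\epsilon$ at termination. There are $O(\Lambda\log(2\epsilon_0/\epsilon))$ stages, so it remains to bound the cost of one.

**Uploading the sketches.** The machines draw the example samples and report their sizes. If features are sampled, one round per level-$k$ matrix sums the squared norms $\|A^G\|_F^2$. The coordinator then draws each feature sample and announces it in one round. All of this takes $\lesssim1$ rounds.

Put $Z=qs\min\{d,qsr\}$. Then

$$\frac Z{md}=\min\Big\{\frac{qs}m,\frac{q^2rs^2}{md}\Big\}\le T_\star. \tag{14}$$

For $s=1$ this follows from $q\le T_\star$. For $s=K/T_\star^2$ it follows because $T_\star^3\ge qK/m$ or $T_\star^5\ge q^2rK^2/(md)$.

By (13), a machine holds $\lesssim s/m+1$ examples of each sketch. It sends $\lesssim q\min\{d,qsr\}$ numbers per example, including the label. It thus sends $\lesssim Z/m+qd$ numbers in total, which takes $\lesssim T_\star$ rounds.

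**Running the example levels.** By (8), each surviving $A_i$ is a known multiple of $X_i^\top$. Each $f_i$ equals $\phi_i$ up to known scalings and a translation in $\mathbb R^q$, which the owner of the example stores. The regularizer is a multiple of the original $\psi$ plus an isotropic quadratic and a linear term. The coordinator stores the regularizer and all iterates.

To form a subproblem, the coordinator broadcasts $x$. The machines compute the new translations and return their parts of $c$. At level $j$ this takes $O(1)$ rounds and $\lesssim n\pi_j/m+1$ vector computations per machine. Evaluating a residual costs the same as an iteration at level $0$. The total number of iterations at level $j$, in both modes, is

$$\lesssim\prod_{i=0}^j\theta_i^{-1}\lesssim\sqrt{K/s_{j+1}}\le\sqrt{K/s}\le T_\star. \tag{15}$$

In particular, $\mathcal S_k$ is called $\lesssim\sqrt{K/s}$ times.

**Running the feature level.** If $qsr\ge d$, the coordinator holds the sampled examples in full and computes their translations itself. No communication is needed.

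If $qsr<d$, the dual variable has $\lesssim qs<d$ coordinates. At each call the machines send their translations in $\lesssim1$ rounds, after which the coordinator knows every function in (6). The conversions of Proposition 1, and each dual subproblem (8), need $O(1)$ products with $A$ and $A^\top$. A product takes $\lesssim1$ rounds and $\lesssim n\pi_k/m+1$ vector computations per machine. The matrix of each dual subproblem is an uploaded sketch, so ProxSDCA needs no communication.

Together with (15), this shows that a stage takes $\lesssim T_\star$ rounds.

**Computation on the machines.** Since $\pi_k\le\pi_{k-1}$, the work per machine is

$$\lesssim T_\star+\frac1m\sum_{j=0}^{k-1}n\pi_j\sqrt{K/s_{j+1}}.$$

The term $j=0$ equals $n\sqrt{K\rho/M}\le(n+\sqrt{nK})\sqrt\rho$. Now let $j\ge1$. If $s\ge n$, the term is at most $n\sqrt{K/s}\le\sqrt{nK}$. If $s<n$, then $M\le n$ and $s_j^2/s_{j+1}=M\rho$, so the term is at most $\sqrt{nK\rho}$. Finally, $M/s\le n$ gives $\sqrt\rho\le n^{2^{-k}}$.

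**Computation on the coordinator.** Every function given to ProxSDCA comes from the $\phi_i$ and $\psi_G$ by scaling, translation, conjugation and addition of isotropic quadratic and linear terms. The required evaluations therefore reduce to those of Section 4, using Moreau's identity for conjugates.

If $qsr\ge d$, Lemma 11 with the bounds (12) needs $\lesssim s$ iterations of $O(qd)$ operations each.

If $qsr<d$, a sampled group has squared Frobenius norm

$$\frac{\|A^G\|_F^2}{4p_G}\le\frac18+\frac14\|A^G\|_F^2.$$

Lemma 11 then needs $\lesssim qs$ iterations of $\lesssim qsr$ operations each.

In both cases a call costs $\lesssim Z\le mdT_\star$ operations, by (14). There are $\lesssim T_\star$ calls, and processing the messages costs $O(md)$ operations per round. The total is $\lesssim mT_\star^2$ vector computations. ■

### 8.6 Proof of Corollary 8

**Proof** Following Nesterov (2005) and Zheng et al. (2017), replace $\phi_i$ by $\tilde\phi_i=(\phi_i^*+\frac\gamma2\|\cdot\|^2)^*$ with $\gamma=\epsilon/L^2$. This loss has the same label, is $(1/\gamma)$-smooth, and satisfies $0\le\phi_i-\tilde\phi_i\le\epsilon/2$. Apply Theorem 5 with target $n\epsilon/2$ and initial bound $\epsilon_0+n\epsilon/2$. Smoothing adds at most $n\epsilon/2$ to the sub-optimality. ■

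### 8.7 Proof of Theorem 9

Let $\mathcal W$ denote the quadratic Wasserstein distance. In the Frobenius metric, $SO(N)$ has Ricci curvature $(N-2)/4$ (Anderson et al., 2010, Appendix F). The transport inequality of Otto and Villani (2000) then states that every law $\mu$ on $SO(N)$, $N\ge3$, satisfies

$$\mathcal W(\mu,\mathrm{Haar})^2\le\frac8{N-2}\,\mathrm{KL}(\mu\,\|\,\mathrm{Haar}). \tag{16}$$

This holds for the geodesic distance, and hence for the smaller Frobenius distance.

**Proof** Let $C=\sigma md$ and suppose that the claim fails. Let $H\in\{T+1,T+2\}$ be even, and pad the protocol to $H-1$ rounds. Then

$$81H^4\sqrt C\le K,\qquad9H^2\sqrt C\le d.$$

The second inequality implies $d\ge m$, so $\sqrt C\ge m$. We can therefore choose a multiple $N$ of $m$ in $[8H\sqrt C,\,9H\sqrt C]$.

**The instance.** Draw independent Haar matrices $U_1,\dots,U_H\in SO(N)$. Split the first $HN\le d$ coordinates of $w$ into blocks $w_1,\dots,w_H$, and let $w_0$ be a fixed unit vector. Define

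$$P(w)=\frac12\sum_{j=1}^H\|w_j-U_jw_{j-1}\|^2+\frac{\|w\|^2}{8H^2}.$$

This is ridge regression with $n=HN$, $\gamma=1$, $R=2$ and $\lambda n=1/(4H^2)$. Its condition number is $8H^3N\le K$. Divide the examples with odd $j$ evenly among half of the machines, and those with even $j$ among the other half.

Let $y_0=w_0$ and $y_j=U_jy_{j-1}$. Evaluating $P$ at $(y_1,\dots,y_H,0)$ gives $P(w^*)\le1/(8H)$. Also $P(0)=1/2$ and $K\ge4H$, so $\mathbb EP(\hat w)\le1/(4H)$. With $\hat w_0=w_0$, orthogonality gives $\|\hat w_H-y_H\|\le\sum_j\|\hat w_j-U_j\hat w_{j-1}\|$. By Cauchy–Schwarz,

$$\mathbb E\|\hat w_H-y_H\|^2\le2H\,\mathbb EP(\hat w)\le\tfrac12. \tag{17}$$

Fix the randomness of the protocol so that (17) still holds on average over the matrices.

**Information about the next block.** Let $\Pi_t$ be the board after $t$ rounds, and let $\mathcal G_j$ be generated by $\Pi_{j-1},U_1,\dots,U_{j-1}$. Fixing the board imposes separate conditions on the two halves of the input. The odd and the even matrices are therefore independent given $\mathcal G_j$.

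Let $\mu_j$ and $\nu_j$ be the laws of $U_j$ and $y_j$ given $\mathcal G_j$, and let $\nu$ be uniform on the unit sphere. Put

$$a_j=\big(\mathbb E\,\mathcal W(\nu_j,\nu)^2\big)^{1/2},\qquad I_j=\mathbb E\,\mathrm{KL}(\mu_j\,\|\,\mathrm{Haar}).$$

Then $a_1=0$. Since $I_j=I(U_j;\Pi_{j-1}\mid U_1,\dots,U_{j-1})$, the chain rule for mutual information gives

$$\sum_jI_j\le I(U_1,\dots,U_H;\Pi_{H-1})\le HC.$$

Fix $j<H$. Let $\mathcal H$ be generated by $\mathcal G_j$ and the round-$j$ messages of the half that holds $U_{j+1}$. To obtain $\mathcal G_{j+1}$ from $\mathcal H$, we add only $U_j$ and the messages of the other half. By conditional independence, $\mu_{j+1}$ is $\mathcal H$-measurable, and $y_j$ still has law $\nu_j$ given $\mathcal H$.

For a unit vector $y$, let $\varphi(y)$ be the $\mathcal W$-distance between $\nu$ and the law of $Uy$ with $U\sim\mu_{j+1}$. This function is 1-Lipschitz because $U$ is orthogonal, and $\mathcal W(\nu_{j+1},\nu)=\varphi(y_j)$. Coupling $\nu_j$ optimally with $\nu$ and applying Minkowski's inequality gives

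$$a_{j+1}=\Big(\mathbb E\int\varphi^2\,d\nu_j\Big)^{1/2}\le a_j+\Big(\mathbb E\int\varphi^2\,d\nu\Big)^{1/2}.$$

Now couple $U\sim\mu_{j+1}$ optimally with a Haar matrix $U'$. For each $y$, the vector $U'y$ has law $\nu$. Since $\int\|(U-U')y\|^2d\nu(y)=\|U-U'\|_F^2/N$, inequality (16) gives

$$\mathbb E\int\varphi^2\,d\nu\le\frac{8I_{j+1}}{N(N-2)}\le\frac{16I_{j+1}}{N^2}.$$

Summing over $j$ and using Cauchy–Schwarz,

$$a_H\le\frac4N\sum_j\sqrt{I_j}\le\frac{4H\sqrt C}N\le\frac12.$$

**Conclusion.** The law $\nu$ has mean zero, so $\|\mathbb E[y_H\mid\mathcal G_H]\|\le\mathcal W(\nu_H,\nu)$. The output is $\mathcal G_H$-measurable and $\|y_H\|=1$. Therefore

$$\mathbb E\|\hat w_H-y_H\|^2\ge1-a_H^2\ge\tfrac34,$$

which contradicts (17). ■

## 9. Conclusions

With a separable regularizer, examples and features play symmetric roles, and one implicit step can sample either. Reusing the resulting submatrices across accelerated iterations gives $\tilde O(1+(K^2/(md))^{1/5})$ rounds. A nested version adds an almost linear speedup of the local computation. In high dimension, some power of $K^2/(md)$ is unavoidable for words of bounded length. Closing the gap between the exponents $1/8$ and $1/5$ remains open. We have not optimized the logarithmic factors or tested the method empirically.
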